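\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand\e{\epsilon}
\newcommand\lam{\lambda}
\newcommand\mR{\mathbb{R}}
\newcommand\mE{\mathcal{E}}
\newcommand\mV{\mathcal{V}}
\newcommand\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand\ip[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\title{Sharp Grouping Inequalities for Laplacian Shrinkage with the Precision Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse Laplacian Shrinkage with the Graphical Lasso Estimator (SLS-GLE) links only those predictors that are conditionally dependent. This paper asks whether it still groups predictors that are highly correlated but far apart in the graph. We prove that, for every correlation matrix, the Laplacian of its inverse, signed by the partial correlations, dominates the Laplacian that any two of the variables would have on their own. We also prove that two sets of variables with canonical correlation $\rho$ have effective resistance at most $(1-\rho^2)/\rho$ in the graph weighted by the absolute precision entries. Both inequalities are sharp, and neither needs sparsity, eigenvalue or sign conditions. It follows that SLS-GLE groups the magnitudes of the coefficients on every design. It does not group their signs, and it can be inconsistent for all tuning parameters. Reversing the edge signs gives the full grouping effect, together with an error bound of exact order that needs no restricted eigenvalue or incoherence condition.
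\end{abstract}

\section{Introduction}
Strong correlation among predictors is a standard obstacle in high-dimensional regression. The Lasso \citep{tibshirani1996} tends to keep one member of a correlated group and drop the others. The Elastic Net \citep{zou2005} corrects this through its grouping effect: the coefficients of two highly correlated predictors are close, whatever the other predictors are. \citet{bondell2008} and \citet{figueiredo2016} obtained pairwise grouping from ordered $l_1$ penalties, and \citet{buhlmann2013} treated dependence between sets of predictors by clustering on canonical correlations.

Laplacian penalties use more specific information. \citet{li2008} took the graph from prior knowledge, while \citet{daye2009}, \citet{huang2011} and \citet{li2020} built it from marginal correlations. \citet{yang2019} proposed SLS-GLE, which builds it from the Graphical Lasso (Glasso) estimate of the precision matrix \citep{yuan2007}. Their argument is that a chain of dependent variables should give a chain of edges and not a complete graph.

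This economy leaves a gap. Two predictors with correlation $0.99$ may share no edge, and the paths between them may be long and carry conflicting signs. The grouping result of \citet[Proposition~2]{yang2019} covers adjacent predictors whose rows in the precision matrix are interchangeable, and takes the graph to be correctly estimated. The usual tools for relating a covariance to its inverse do not close the gap. Path expansions \citep{jones2005,roverato2020} involve determinants and terms of both signs. Walk expansions \citep{malioutov2006} and electrical arguments \citep{kelner2020} need the precision matrix to be diagonally dominant after rescaling.

We therefore ask how much marginal correlation the Laplacian of the precision matrix retains. The central answer is that, for every positive definite correlation matrix $\Sigma=(\rho_{jk})$ with inverse $\Theta=(\theta_{jk})$, every $b\in\mR^p$ and every $j\ne k$,
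\begin{equation}\label{eq main}
\sum_{l<l'}|\theta_{ll'}|\big(b_l+\sign(\theta_{ll'})b_{l'}\big)^2\ \geqslant\ \frac{|\rho_{jk}|}{1-\rho_{jk}^2}\big(b_j-\sign(\rho_{jk})b_k\big)^2 .
\end{equation}
For $p=2$ this is an identity. Adding predictors can thus remove the edge between two variables, but it can never weaken the tie between their coefficients. Our contributions are the following.
\begin{itemize}
\item[(1)] We prove \eqref{eq main}, and a sharp unsigned counterpart for two sets of variables and their canonical correlation. To our knowledge both are new.
\item[(2)] We deduce grouping bounds for every design and response. They do not require the Glasso to be accurate, and they cover linear relations among several predictors, which pairwise results do not.
\item[(3)] The signs in \eqref{eq main} are opposite to those of SLS-GLE. With the original signs, we show that two nearly equal predictors can make the estimator inconsistent under every tuning.
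\item[(4)] With the signs reversed, we bound the $l_2$ error on arbitrary designs and show that each term of the bound is needed. No eigenvalue condition is imposed on the Gram matrix, as in \citet{yang2019}, or on its penalized version, as in \citet{hebiri2011} and \citet{huang2011}.
\end{itemize}

Section 2 defines the estimators. Section 3 gives the grouping bounds and compares them with other penalties. Section 4 states the main theorems, Section 5 works out examples, and Section 6 concludes. All proofs are in the Appendix.

\section{Method}
Let $y=X\beta+\e$ with $X=(X_1,\dots,X_p)\in\mR^{n\times p}$ and $\|X_j\|_2^2=n$. The design is fixed and otherwise arbitrary; it may have $p\gg n$ or repeated columns. Write $\hat\Sigma=X^\T X/n=(r_{jk})$. For a symmetric matrix $\Theta$, define symmetric matrices $\Gamma$ and $L$ by
\begin{align*}
b^\T\Gamma b&=\sum_{l<l'}|\theta_{ll'}|\big(b_l-\sign(\theta_{ll'})b_{l'}\big)^2,\\
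b^\T Lb&=\sum_{l<l'}|\theta_{ll'}|\big(b_l+\sign(\theta_{ll'})b_{l'}\big)^2 .
\end{align*}
The first is the Laplacian of \citet{yang2019}. The second has the same weights, and gives each edge the sign of the partial correlation, which is $-\sign(\theta_{ll'})$.

\medskip
\noindent Step 1 (The graph). For $\lam_0>0$, let $\hat\Theta$ minimize
\[-\log|\Theta|+\mathrm{tr}(\Theta\hat\Sigma)+\lam_0\sum_{j,k}|\theta_{jk}|\]
over positive definite matrices, and form $\hat\Gamma$ and $\hat L$ from $\hat\Theta$.

\medskip
\noindent Step 2 (The coefficients). For $\lam_1,\lam_2\geqslant0$, choose any
\begin{align*}
\hat\beta&\in\arg\min_b\Big\{\frac12\|y-Xb\|_2^2+\lam_1\|b\|_1+\frac{\lam_2}2b^\T\hat\Gamma b\Big\},\\
\tilde\beta&\in\arg\min_b\Big\{\frac12\|y-Xb\|_2^2+\lam_1\|b\|_1+\frac{\lam_2}2b^\T\hat Lb\Big\}.
\end{align*}

Here $\hat\beta$ is SLS-GLE, and we call $\tilde\beta$ the reversed estimator. The same algorithms compute both. A first reason to consider $L$ is that it supplies curvature wherever the correlation matrix lacks it.

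\begin{prop}\label{prop curv}
Let $\Sigma$ be a positive definite correlation matrix and form $L$ from $\Theta=\Sigma^{-1}$. Then $L\succeq\Theta-I$, and
\[\lam_{\min}(\Sigma+tL)\geqslant2\sqrt t-t\qquad\text{for all }0\leqslant t\leqslant1.\]
\end{prop}

Nothing similar holds for $\Gamma$. For two variables with correlation $\rho>0$, $\lam_{\min}(\Sigma+t\Gamma)=1-\rho$ for every $t\geqslant0$.

\section{Comparisons with other Methods}
Two functions appear throughout:
\[c(\rho)=\frac{\rho}{1-\rho^2},\qquad g(r,\lam)=\frac{(r-\lam)_+}{(1+r)(1-r+2\lam)}=\frac1{1+\lam}\,c\Big(\frac{(r-\lam)_+}{1+\lam}\Big).\]
The first is the edge weight in a model with only two variables. The second is the edge weight that Step 1 returns, with penalty $\lam$, on two columns with sample correlation $r\geqslant0$.

\subsection{Comparison with the Elastic Net}
For two nonzero coefficients of equal sign, the Elastic Net satisfies $|b_j-b_k|\leqslant\|y\|_2\sqrt{2n(1-r_{jk})}/\lam_2$ \citep{zou2005}. The following consequence of Theorems~\ref{thm sets} and~\ref{thm signed} is the analogue for the precision Laplacian.

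\begin{prop}\label{prop group}
Let $X$ and $y$ be arbitrary, $\lam_0,\lam_2>0$ and $\lam_1\geqslant0$.
\begin{itemize}
\item[(i)] For all $j\neq k$, adjacent or not,
\[g(|r_{jk}|,\lam_0)\big(\tilde\beta_j-\sign(r_{jk})\tilde\beta_k\big)^2\leqslant\frac{\|y\|_2^2}{4\lam_2}.\]
\item[(ii)] Let $u,v\in\mR^p$ be supported in disjoint sets $A,B$, with $\|Xu\|_2^2=\|Xv\|_2^2=n$ and $r=u^\T\hat\Sigma v\geqslant0$. Put $M=\max(\|u\|_1^2,\|v\|_1^2)$. Then both $b=\hat\beta$ and $b=\tilde\beta$ satisfy
\[g(r,M\lam_0)\Big(\min_{j\in A}|b_j|-\max_{k\in B}|b_k|\Big)_+^2\leqslant\frac{\|y\|_2^2}{4\lam_2}.\]
\end{itemize}
\end{prop}

When $\|y\|_2^2$ and $\lam_2$ are of order $n$ and $r_{jk}$ is near one, (i) bounds the difference by a multiple of $(1-r_{jk}+\lam_0)^{1/2}$ for small $\lam_0$. Apart from $\lam_0$, this is the Elastic Net rate. Part (ii) says that predictors with large coefficients cannot be nearly collinear with dropped predictors, as long as $M\lam_0$ is small. Example 4 shows that the Elastic Net lacks this property.

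\subsection{Comparison with other Adjacency Matrices}
Weighted fusion \citep{daye2009} with exponent one places the weight $|\rho_{jk}|/(1-|\rho_{jk}|)$ on every pair. Since $c(\rho)\geqslant\rho/\{2(1-\rho)\}$, inequality \eqref{eq main} shows that $L$ dominates half of each of these terms, taken one at a time, even if its graph has only $p-1$ edges.

The original signs behave differently. If the graph is bipartite, changing the signs of $b$ on one side turns $b^\T\Gamma b$ into $b^\T Lb$. For $j,k$ on opposite sides, \eqref{eq main} then gives
\[b^\T\Gamma b\geqslant c(|\rho_{jk}|)\big(b_j+\sign(\rho_{jk})b_k\big)^2.\]
On a chain, positively correlated predictors at odd distance are therefore pushed towards opposite coefficients. This is appropriate when negatively correlated neighbours have equal effects. It is harmful in the usual grouping problem.

\begin{prop}\label{prop sign}
Suppose that $X_1$ and $X_2$ are orthogonal to the other columns, $r_{12}=r\in(0,1)$, $\beta=(1,1,0,\dots,0)^\T$ and $\e\sim\mathcal N(0,\sigma^2I)$. With probability at least $1-\sqrt{n(1-r)}/\sigma$, we have $\|\hat\beta-\beta\|_2\geqslant1$ simultaneously for all $\lam_0>0$ and $\lam_1,\lam_2\geqslant0$.
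\end{prop}

This does not contradict the error bound of \citet{yang2019}, whose restricted eigenvalue constant is at most $1-r$ here. In the same example $\hat L\beta=0$, so Theorem~\ref{thm error} gives $\tilde\beta$ an error of order $\sigma\sqrt{\log p/n}$, uniformly in $r$.

\section{Theoretical Results}
Let $\Sigma$ be any positive definite correlation matrix, and form $\Gamma$ and $L$ from $\Theta=\Sigma^{-1}$. Define the unsigned energy
\[\mE(\psi)=\sum_{l<l'}|\theta_{ll'}|(\psi_l-\psi_{l'})^2 .\]
Both $b^\T\Gamma b$ and $b^\T Lb$ are at least $\mE(|b|)$, where $|b|$ is taken entrywise. For disjoint nonempty sets $A,B$, the effective conductance is
\[C(A,B)=\min\{\mE(\psi):\ \psi=1\text{ on }A,\ \psi=0\text{ on }B\},\]
and its reciprocal is the effective resistance. Truncating $\psi$ does not increase its energy, so for every $\psi$,
\begin{equation}\label{eq trunc}
\mE(\psi)\geqslant C(A,B)\big(\min\nolimits_A\psi-\max\nolimits_B\psi\big)_+^2 .
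\end{equation}

\begin{thm}\label{thm sets}
Let $\rho_1\geqslant\rho_2\geqslant\cdots$ be the canonical correlations between the variables in $A$ and those in $B$. Then
\[C(A,B)\geqslant\frac{\rho_1}{1-\rho_1^2}\qquad\text{and}\qquad C(A,B)\geqslant\frac12\sum_i\frac{\rho_i}{1-\rho_i}.\]
\end{thm}

\begin{thm}\label{thm signed}
For all $j\ne k$ and $b\in\mR^p$,
\[b^\T Lb\geqslant\frac{|\rho_{jk}|}{1-\rho_{jk}^2}\big(b_j-\sign(\rho_{jk})b_k\big)^2 .\]
\end{thm}

Example 1 shows that the constants in both theorems are best possible. Theorem~\ref{thm sets} implies $\rho_1\leqslant C(A,B)$, so in every standardized Gaussian graphical model, variables separated by a large resistance are nearly uncorrelated. In this form it resembles the bounds of \citet{mermin1966} and \citet{mcbryan1977} for spin systems. Theorem~\ref{thm signed} is harder, because with signs two steps of a chain may use the same edge, and the series law used for Theorem~\ref{thm sets} is lost.

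For estimation we use the following assumptions.

\begin{assumption}\label{assum noise}
$\e\sim\mathcal N(0,\sigma^2I)$, $p\geqslant2$ and $\lam_1=4\sigma\sqrt{n\log p}$.
\end{assumption}
\begin{assumption}\label{assum beta}
$\beta$ has at most $q\geqslant1$ nonzero entries, $72q\lam_0\leqslant1$, and $\beta^\T\hat L\beta\leqslant R^2$ for some $R>0$.
\end{assumption}

Assumption~\ref{assum beta} says that $\beta$ is sparse and smooth on the graph actually used. Some such condition is unavoidable, since sparsity alone does not identify $\beta$ on an arbitrary design.

\begin{thm}\label{thm error}
Suppose Assumptions~\ref{assum noise} and~\ref{assum beta} hold, and put $\nu=4\sigma\sqrt{q\log p/n}$.
\begin{itemize}
\item[(i)] If $\lam_2=n\max\{(\nu/R)^{4/3},\ \nu\sqrt{q\lam_0}/R\}$, then on every design, with probability at least $1-1/p$,
\[\|\tilde\beta-\beta\|_2\leqslant6\nu+6\nu^{1/3}R^{2/3}+432R\sqrt{q\lam_0}.\]
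\item[(ii)] Let $q$ be even and $q<\min(n,p)$. There is a design on which, for every $\lam_2\geqslant0$, some $\beta$ satisfying Assumption~\ref{assum beta} has
\[\|\tilde\beta-\beta\|_2\geqslant\tfrac12\max\big\{\nu,\ \nu^{1/3}R^{2/3},\ R\sqrt{q\lam_0}\big\}\]
with probability at least $1/2$.
\end{itemize}
\end{thm}

For $R\leqslant\nu$ we recover the rate of \citet[Theorem~1]{yang2019}, with smoothness in place of their restricted eigenvalue and incoherence conditions. For fixed $R$, the estimator is consistent on every sequence of designs once $\nu\to0$ and $q\lam_0\to0$. The closest earlier result is that of \citet{li2020}, who showed that a covariance Laplacian removes the need for a restricted eigenvalue. They assume bounded $\lam_{\max}(\Sigma)$ and a covariance estimate that is accurate in the row-sum norm. For singular $\Sigma$ their curvature bound is of order $t$, and their error bound tends to zero only if the misalignment of $\beta$ does. The order $\sqrt t$ in Proposition~\ref{prop curv} is what allows a fixed $R$ here. The two Laplacians define different smoothness classes, so neither result contains the other.

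\section{Some Examples}
The following examples are computed exactly.
\begin{description}
\item Example 1 (Equality). Let the graph of $\Theta$ be a tree, and let $jk$ be an edge. Eliminating the other variables does not change $\theta_{jk}$, so $|\theta_{jk}|=c(|\rho_{jk}|)=C(\{j\},\{k\})$. The first bound of Theorem~\ref{thm sets} is attained, and letting $|\rho_{jk}|\to1$ shows that the constant $1/2$ in the second is optimal. Theorem~\ref{thm signed} is attained by taking $b=0$ on the side of $k$ and $b_l=\pm1$ on the side of $j$, with signs that make all other terms vanish. Proposition~\ref{prop group}(i) is attained for $p=2$, $\lam_0<r_{12}<1$, $y=X_1-X_2$, $\lam_1=0$ and $\lam_2=n(1-r_{12})/\{2g(r_{12},\lam_0)\}$, where $\tilde\beta=(1/2,-1/2)^\T$.

\item Example 2 (Long chains). Let $\rho_{jk}=a^{|j-k|}$ with $0<a<1$. Variables at distance $d$ have conductance $c(a)/d$. If $a^d=\rho$ is fixed and $d\to\infty$, this tends to $1/\{2\log(1/\rho)\}$. Bounded weights on the same edges, such as the partial correlations themselves, give a conductance tending to zero. The unnormalized weights of SLS-GLE are therefore essential.

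\item Example 3 (Three variables). Theorem~\ref{thm signed} does not extend from pairs to triples. Take a star with three leaves, each having correlation $1/\sqrt2$ with the centre. Let $b=(1,-1,0)$ on the leaves and $b=0$ at the centre. Then $b^\T Lb=2\sqrt2$. The leaves alone have pairwise correlations $1/2$ and edge weights $1/2$, so their own Laplacian gives the larger value $3$.

\item Example 4 (Multicollinearity). Let $p=3$, $X_1\perp X_2$, $y=X_3=(X_1+X_2)/\sqrt2$ and $\lam_1=\lam_2=n/2$. The Elastic Net, which has $I$ in place of $\hat\Gamma$, returns $(0,0,1/3)^\T$. For $\lam_0<1/2$, Proposition~\ref{prop group}(ii) with $r=1$ and $M=2$ gives
\[|\hat\beta_3|-\max(|\hat\beta_1|,|\hat\beta_2|)\leqslant2\sqrt{\lam_0/(1-2\lam_0)},\]
although no pairwise correlation exceeds $1/\sqrt2$.
\end{description}

\section{Conclusions and Discussion}
A Laplacian built from conditional dependence ties every pair of predictors at least as strongly as their marginal dependence alone would. The weights of SLS-GLE guarantee this for the magnitudes of the coefficients, and the signs of the partial correlations guarantee it for the coefficients themselves. Because the inequalities hold for all correlation matrices, they apply to the Glasso output whether or not it is close to a true model.

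Some questions remain. We do not know whether $C(A,B)\geqslant\sum_i\rho_i/(1-\rho_i^2)$, which would contain both parts of Theorem~\ref{thm sets}. The tuning in Theorem~\ref{thm error} uses $q$, $R$ and $\sigma$, and we have not studied data-driven choices. Finally, $R$ refers to the estimated Laplacian, and bounding it by a population quantity for random designs needs a separate analysis of Step 1.

\appendix
\section*{Appendix}

\noindent\textbf{The Glasso solution.} Write $\hat W=\hat\Theta^{-1}$. The problem in Step 1 is strictly convex, and its solution is characterized by
\begin{equation}\label{eq kkt}
\hat W=\hat\Sigma+\lam_0Z,\qquad|Z_{jk}|\leqslant1,\qquad Z_{jk}=\sign(\hat\theta_{jk})\ \text{ if }\hat\theta_{jk}\ne0 .
\end{equation}
Hence $\hat W/(1+\lam_0)$ is a positive definite correlation matrix, with Laplacians $(1+\lam_0)\hat\Gamma$ and $(1+\lam_0)\hat L$. If $\hat\Sigma$ is block diagonal, \eqref{eq kkt} is solved block by block. A block of size two with correlation $r\geqslant0$ has $\hat w_{12}=(r-\lam_0)_+$ and $\hat\theta_{12}=-g(r,\lam_0)$.

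\begin{proof}[Proof of Proposition~\ref{prop curv}]
The matrix $\Theta-L$ is diagonal, with entries
\[\theta_{jj}-\sum_{k\ne j}|\theta_{jk}|\leqslant\sum_k\theta_{jk}\rho_{jk}=1 .\]
So $L\succeq\Theta-I$, and $\Sigma+tL\succeq\Sigma+t\Sigma^{-1}-tI\succeq(2\sqrt t-t)I$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop sign}]
If $\hat\beta_1\leqslant0$ or $\hat\beta_2\leqslant0$, the error is at least one. Suppose both are positive. These coordinates enter the quadratic penalty only through $g(r,\lam_0)(b_1+b_2)^2$. Subtracting their optimality equations therefore cancels both penalties and leaves $(X_1-X_2)^\T(y-X\hat\beta)=0$. Thus
\[\hat\beta_1-\hat\beta_2=\zeta:=\frac{(X_1-X_2)^\T\e}{n(1-r)},\]
and the error is at least $|\zeta|/\sqrt2$. The variable $\zeta$ does not depend on the tuning and is centred normal with variance $2\sigma^2/\{n(1-r)\}$. Hence $P(|\zeta|<\sqrt2)\leqslant\sqrt{n(1-r)}/\sigma$.
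\end{proof}

We turn to Theorems~\ref{thm sets} and~\ref{thm signed}. Equip $\mR^p$ with $\ip uv=u^\T\Sigma v$ and the corresponding norm $|u|_\Sigma$. The coordinate vectors $e_l$ are then unit vectors. The identity that starts the first lemma is the classical ground state transform.

\begin{lem}\label{lem two}
Let $u,v$ be unit vectors with disjoint supports and $\ip uv=\rho\in[0,1)$. Put $z=(u+v)/(1+\rho)$ and $h_l=\ip z{e_l}$. If $\psi$ is constant on each of the two supports, and the two values differ by $\delta$, then
\[-\sum_{l<l'}\theta_{ll'}h_lh_{l'}(\psi_l-\psi_{l'})^2\geqslant c(\rho)\delta^2 .\]
\end{lem}

\begin{proof}
Adding a constant to $\psi$ and changing its sign if needed, assume it equals $\delta/2$ on the support of $u$ and $-\delta/2$ on that of $v$. Put $f_l=h_l\psi_l$. Since $\Theta h=z$, expanding the square gives
\[-\sum_{l<l'}\theta_{ll'}h_lh_{l'}(\psi_l-\psi_{l'})^2=f^\T\Theta f-\sum_lz_lh_l\psi_l^2 .\]
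We have $u^\T h=v^\T h=1$. So the last sum equals $\delta^2/\{2(1+\rho)\}$, and $(u-v)^\T f=\delta$. By the Cauchy--Schwarz inequality,
\[f^\T\Theta f\geqslant\frac{\delta^2}{|u-v|_\Sigma^2}=\frac{\delta^2}{2(1-\rho)}.\]
The difference of the two fractions is $c(\rho)\delta^2$.
\end{proof}

\begin{lem}\label{lem series}
If $\rho,a_1,\dots,a_m\in(0,1)$ and $\sum_i(1-a_i)\leqslant1-\rho$, then $\sum_ic(a_i)\delta_i^2\geqslant c(\rho)(\sum_i\delta_i)^2$ for all real $\delta_i$.
\end{lem}

\begin{proof}
The function $x\mapsto1/c(1-x)=x+x/(1-x)$ is increasing and convex, and vanishes at zero. It is therefore superadditive, so $\sum_i1/c(a_i)\leqslant1/c(\rho)$. Apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm sets}]
Write $\rho(A,B)<1$ for the largest canonical correlation. Suppose the first bound fails. Among the finitely many pairs $(A,B)$ for which it fails, choose one with $\rho=\rho(A,B)$ maximal; then $\rho>0$. Let $u,v$ be unit vectors supported in $A,B$ with $\ip uv=\rho$. Define $h$ as in Lemma~\ref{lem two}, and let $\psi\in[0,1]^p$ attain $C(A,B)$.

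If all $|h_l|\leqslant1$, Lemma~\ref{lem two} gives $\mE(\psi)\geqslant c(\rho)$, a contradiction. So $|h_l|>1$ for some $l$. The projection of $v$ on the vectors supported in $A$ is $\rho u$. Hence $h_j=\ip u{e_j}\in[-1,1]$ for $j\in A$, and likewise on $B$. Thus $l\notin A\cup B$. Put $a_1=\rho(A,\{l\})$ and $a_2=\rho(\{l\},B)$. Then
\[a_1+a_2\geqslant|\ip{u+v}{e_l}|>1+\rho .\]
In particular $a_1,a_2>\rho$, so the bound holds for these two pairs. Splitting $\psi$ at the level $\psi_l$, and using \eqref{eq trunc} and Lemma~\ref{lem series}, we get
\begin{align*}
\mE(\psi)&\geqslant\mE(\max(\psi,\psi_l))+\mE(\min(\psi,\psi_l))\\
&\geqslant c(a_1)(1-\psi_l)^2+c(a_2)\psi_l^2\geqslant c(\rho),
\end{align*}
again a contradiction.

For the second bound, let $(u_i,v_i)$ be the canonical pairs. The vectors $z_i=(u_i+v_i)/(1+\rho_i)$ are orthogonal, and $|z_i|_\Sigma^2=2/(1+\rho_i)$. By the inequalities of Bessel and Cauchy--Schwarz,
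\[\sum_i\frac{1+\rho_i}2\,|\ip{z_i}{e_l}\ip{z_i}{e_{l'}}|\leqslant1\qquad\text{for all }l,l'.\]
Apply Lemma~\ref{lem two} to each pair, multiply by $(1+\rho_i)/2$ and sum over $i$.
\end{proof}

To handle signs we use the usual double cover $\mV=\{\pm e_1,\dots,\pm e_p\}$ of a signed graph. Represent each edge $l<l'$ by
\[x=e_l,\qquad x'=-\sign(\theta_{ll'})e_{l'},\qquad w=|\theta_{ll'}|,\]
and write $\sum_E$ for the sum over these triples. Then $b^\T Lb=\sum_Ew(b^\T x-b^\T x')^2$.

\begin{lem}\label{lem chain}
Let $v_0,\dots,v_m\in\mV$ be distinct and $a_i=\ip{v_{i-1}}{v_i}$. Suppose that $\rho'=1-\sum_i(1-a_i)>0$. Put $z_i=(v_{i-1}+v_i)/(1+a_i)$ and
\[Q(x)=\max_i\ip{z_i}x_+,\qquad\Lambda(x)=Q(x)^2+Q(-x)^2 .\]
Then, for every $b$,
\[\sum_Ew\sqrt{\Lambda(x)\Lambda(x')}\,(b^\T x-b^\T x')^2\geqslant c(\rho')(b^\T v_m-b^\T v_0)^2 .\]
\end{lem}

\begin{proof}
Replacing $b$ by $-b$ if needed, assume $b^\T v_0\leqslant b^\T v_m$. The levels
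\[t_i=\min\Big\{b^\T v_m,\ \max_{i'\leqslant i}b^\T v_{i'}\Big\}\]
are nondecreasing, with $t_0=b^\T v_0$ and $t_m=b^\T v_m$. Let $\phi_i$ be truncation to $[t_{i-1},t_i]$. If $t_{i-1}<t_i$, then $b^\T v_{i-1}\leqslant t_{i-1}$ and $b^\T v_i\geqslant t_i$. So in all cases $\phi_i(b^\T v_{i-1})=t_{i-1}$ and $\phi_i(b^\T v_i)=t_i$. The intervals do not overlap, so for all real $\tau,\tau'$,
\begin{equation}\label{eq split}
\sum_i\big(\phi_i(\tau)-\phi_i(\tau')\big)^2\leqslant(\tau-\tau')^2 .
\end{equation}

Fix $i$. Since $0<a_i<1$, the vectors $v_{i-1}$ and $v_i$ have disjoint supports. Choose $s_l=\pm1$ with $\ip{z_i}{s_le_l}\geqslant0$, and set $\psi_l=\phi_i(s_lb_l)$. As $\ip{z_i}{v_{i-1}}=\ip{z_i}{v_i}=1$, the values of $\psi$ on the two supports are $t_{i-1}$ and $t_i$. Apply Lemma~\ref{lem two}. The coefficient of an edge there is $w\ip{z_i}x\ip{z_i}{x'}$, which is positive only when the two inner products have the same sign. If both are positive, $(s_le_l,s_{l'}e_{l'})=(x,x')$. If both are negative, this pair is $(-x,-x')$. Therefore
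\begin{align*}
c(a_i)(t_i-t_{i-1})^2\leqslant\sum_Ew\Big\{&Q(x)Q(x')\big(\phi_i(b^\T x)-\phi_i(b^\T x')\big)^2\\
&+Q(-x)Q(-x')\big(\phi_i(-b^\T x)-\phi_i(-b^\T x')\big)^2\Big\}.
\end{align*}
Sum over $i$. On the left use Lemma~\ref{lem series}. On the right use \eqref{eq split} and $Q(x)Q(x')+Q(-x)Q(-x')\leqslant\sqrt{\Lambda(x)\Lambda(x')}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm signed}]
We apply Lemma~\ref{lem chain} to two chains, the direct one and a shortest one for a penalized length, and add the results. Assume $\rho=|\rho_{jk}|>0$, since otherwise there is nothing to prove. Put
\[u=e_j,\quad v=\sign(\rho_{jk})e_k,\quad z=\frac{u+v}{1+\rho},\quad h(x)=\ip zx,\quad H=\max_{x\in\mV}h(x).\]
Then $h(u)=h(v)=1$ and $|z|_\Sigma^2\leqslant2$, so $1\leqslant H\leqslant\sqrt2$. Let $\xi(x)=(1-h(x))_+$.

\medskip\noindent\emph{The second chain.} Give a finite sequence $u=v_0,v_1,\dots,v_m=v$ in $\mV$ the cost
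\[\sum_{i=1}^m\big(1-\ip{v_{i-1}}{v_i}\big)+(1+\rho)\sum_{i=0}^m\xi(v_i).\]
Deleting a loop does not increase the cost, so the minimum is attained by a sequence of distinct points. Fix such a sequence, use the notation of Lemma~\ref{lem chain} for it, and put $\eta=\max_i\xi(v_i)$. Its cost is at least $1-\rho'+(1+\rho)\eta$. A sequence $(u,x,v)$ with $h(x)=H$ has cost $1-\rho-(1+\rho)(H-1)$. Hence
\begin{equation}\label{eq gain}
\rho'\geqslant\rho+(1+\rho)(H-1+\eta).
\end{equation}
It follows that $\rho\leqslant\rho'\leqslant a_i<1$ and $\eta<1$. Inserting any $x\in\mV$ between $v_{i-1}$ and $v_i$ changes the cost by
\[(1+a_i)(1-\ip{z_i}x)+(1+\rho)\xi(x),\]
which must be nonnegative. Since $a_i\geqslant\rho$, we obtain
\begin{equation}\label{eq insert}
Q(x)\leqslant1+\xi(x)\qquad\text{for all }x\in\mV .
\end{equation}

\medskip\noindent\emph{The combined weight.} We claim that, for all $x\in\mV$,
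\begin{equation}\label{eq load}
h(x)^2+\tfrac12\Lambda(x)\leqslant K:=\tfrac32+(1+\sqrt2)(H-1+\eta).
\end{equation}
The left side is even in $x$, so assume $h=h(x)\geqslant0$, and write $\xi=\xi(x)$. Note that $|z_i|_\Sigma^2=2/(1+a_i)\leqslant2$.

First suppose $h^2\leqslant4/5$. We have
\[\ip{z_i}z=\frac{h(v_{i-1})+h(v_i)}{1+a_i}\geqslant(1-\eta)|z_i|_\Sigma^2,\]
so $|z_i-z/2|_\Sigma^2\leqslant d^2:=2\eta+1/2$. Thus $Q(x)\leqslant d+h/2$ and $Q(-x)\leqslant|d-h/2|$. This gives $\Lambda(x)\leqslant2d^2+h^2/2$ and
\[h^2+\tfrac12\Lambda(x)\leqslant\tfrac54h^2+\tfrac12+2\eta\leqslant\tfrac32+2\eta\leqslant K .\]

Now suppose $h^2>4/5$, so that $\xi<1/8$. For each $i$,
\[4h(x)h(v_i)\leqslant\ip z{x+v_i}^2\leqslant4\big(1+\ip x{v_i}\big).\]
Hence $\ip x{v_i}\geqslant(1-\xi)(1-\eta)-1\geqslant-(\xi+\eta)$, and
\[Q(-x)^2\leqslant\min\{2,\ 4(\xi+\eta)^2\}\leqslant4\xi^2+4\eta .\]
For the last step use the first term of the minimum if $\eta\geqslant1/2$, and the second otherwise. Together with \eqref{eq insert},
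\[h^2+\tfrac12\Lambda(x)\leqslant h^2+\tfrac12(1+\xi)^2+2\xi^2+2\eta .\]
If $h\leqslant1$, then $h=1-\xi$ and the right side is $\frac32-\xi+\frac72\xi^2+2\eta\leqslant K$. If $h>1$, then $\xi=0$ and $h^2\leqslant H^2\leqslant1+(1+\sqrt2)(H-1)$, so it is again at most $K$. This proves \eqref{eq load}.

\medskip\noindent\emph{Conclusion.} Add Lemma~\ref{lem chain} for the chain $(u,v)$ to one half of Lemma~\ref{lem chain} for the second chain. Each term of $b^\T Lb$ is multiplied by
\[|h(x)h(x')|+\tfrac12\sqrt{\Lambda(x)\Lambda(x')},\]
which is at most $K$ by \eqref{eq load} and the Cauchy--Schwarz inequality. So
\begin{equation}\label{eq sum}
K\,b^\T Lb\geqslant\big\{c(\rho)+\tfrac12c(\rho')\big\}(b^\T u-b^\T v)^2 .
\end{equation}
The function $c$ is convex, with derivative $(1+\rho^2)/(1-\rho^2)^2$. By \eqref{eq gain},
\[\frac{c(\rho')}{c(\rho)}\geqslant1+\frac{1+\rho^2}{\rho(1-\rho)}(H-1+\eta)\geqslant1+2(1+\sqrt2)(H-1+\eta),\]
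where we used $1+\rho^2-2(1+\sqrt2)\rho(1-\rho)=\{1-(1+\sqrt2)\rho\}^2$. Therefore $c(\rho)+c(\rho')/2\geqslant Kc(\rho)$, and dividing \eqref{eq sum} by $K$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop group}]
Let $(b,G)$ be $(\hat\beta,\hat\Gamma)$ or $(\tilde\beta,\hat L)$. Multiplying the optimality equation by $b^\T$ gives
\begin{equation}\label{eq energy}
\lam_2b^\T Gb=(Xb)^\T(y-Xb)-\lam_1\|b\|_1\leqslant\|y\|_2^2/4 .
\end{equation}

For (i) we may assume $|r_{jk}|>\lam_0$. By \eqref{eq kkt}, $\hat w_{jk}$ has the sign of $r_{jk}$, and $|\hat w_{jk}|\geqslant|r_{jk}|-\lam_0$. Theorem~\ref{thm signed} for $\hat W/(1+\lam_0)$ yields
\[b^\T\hat Lb\geqslant g(|r_{jk}|,\lam_0)\big(b_j-\sign(r_{jk})b_k\big)^2 .\]

For (ii) we may assume $r>M\lam_0$. By \eqref{eq kkt}, $u^\T\hat Wv\geqslant r-M\lam_0$, while $u^\T\hat Wu$ and $v^\T\hat Wv$ are at most $1+M\lam_0$. The largest canonical correlation of $A$ and $B$ under $\hat W$ is thus at least $(r-M\lam_0)/(1+M\lam_0)$. Theorem~\ref{thm sets} and \eqref{eq trunc}, with $\psi=|b|$, give
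\[b^\T Gb\geqslant\frac{1+M\lam_0}{1+\lam_0}\,g(r,M\lam_0)\Big(\min_{j\in A}|b_j|-\max_{k\in B}|b_k|\Big)_+^2 .\]
Here $M\geqslant1$, because $\|u\|_1\geqslant\|Xu\|_2/\sqrt n=1$. Both parts now follow from \eqref{eq energy}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm error}]
Put $\lam=\lam_1/n$ and $t=\lam_2/n$, so that $\nu=\lam\sqrt q$. By the Gaussian tail bound, the event $\Omega=\{\|X^\T\e\|_\infty<\lam_1/2\}$ has probability at least $1-pe^{-2\log p}=1-1/p$.

(i) Let $\Delta=\tilde\beta-\beta$ and $x=\|\Delta\|_2$. We start with the usual basic inequality for $l_1$ penalties. On $\Omega$, the optimality equation gives
\[\Delta^\T\hat\Sigma\Delta+t\Delta^\T\hat L\tilde\beta\leqslant\tfrac\lam2\|\Delta\|_1+\lam(\|\beta\|_1-\|\tilde\beta\|_1)\leqslant2\nu x-\tfrac\lam2\|\Delta\|_1 .\]
Since $2\Delta^\T\hat L\tilde\beta\geqslant\Delta^\T\hat L\Delta-R^2$,
\[\Delta^\T\hat\Sigma\Delta+\tfrac t2\Delta^\T\hat L\Delta+\tfrac\lam2\|\Delta\|_1\leqslant2\nu x+\tfrac t2R^2 .\]
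If $x\leqslant tR^2/(2\nu)=\frac12\max\{\nu^{1/3}R^{2/3},R\sqrt{q\lam_0}\}$, we are done. Otherwise the right side is at most $3\nu x$, and
\[\Delta^\T\hat\Sigma\Delta\leqslant3\nu x,\qquad\Delta^\T\hat L\Delta\leqslant6\nu x/t,\qquad\|\Delta\|_1\leqslant6\sqrt q\,x .\]
Proposition~\ref{prop curv} for $\hat W/(1+\lam_0)$ implies $\hat\Theta\preceq\hat L+I$. With \eqref{eq kkt} and the Cauchy--Schwarz inequality,
\[x^4\leqslant(\Delta^\T\hat W\Delta)(\Delta^\T\hat\Theta\Delta)\leqslant(3\nu x+36q\lam_0x^2)(x^2+6\nu x/t).\]
Divide by $x^2$ and use $36q\lam_0\leqslant1/2$ to get $x^2\leqslant(6\nu+432q\lam_0\nu/t)x+36\nu^2/t$. Hence
\[x\leqslant6\nu+\frac{6\nu}{\sqrt t}+\frac{432q\lam_0\nu}t ,\]
and the choice of $t$ gives the claim.

(ii) We give one design for each term, and use the one whose term is largest. In each, $\beta$ is supported on the first $q$ columns and the other columns are orthogonal to these. If $\|\hat\Sigma\beta\|_\infty\leqslant\lam/2$, then on $\Omega$ we have $\|X^\T y\|_\infty<\lam_1$, so $\tilde\beta=0$ for every $\lam_2$.

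For the first term take orthogonal columns and $\beta_j=\lam/2$ for $j\leqslant q$. Then $\hat L\beta=0$, and the error on $\Omega$ is $\nu/2$.

For the second term we may assume $R\geqslant\nu$. Put $a=\{\lam R^2/(2q)\}^{1/3}$ and $\gamma=\lam/(2a)<1$. Take $q/2$ mutually orthogonal pairs of columns, each with correlation $1-\gamma$ and coefficients $(a,-a)$. Since $g(1-\gamma,\lam_0)\leqslant1/(2\gamma)$, we have $\beta^\T\hat L\beta\leqslant qa^2/\gamma=R^2$. Also $\|\hat\Sigma\beta\|_\infty=\gamma a=\lam/2$. The error on $\Omega$ is $a\sqrt q=(\nu R^2/2)^{1/3}$.

For the third term take $q$ columns with pairwise correlation $-1/(q-1)$, so that they sum to zero. On this block, $\hat\Sigma+\lam_0\mathbf1\mathbf1^\T$ has eigenvalue $q\lam_0<1$ on $\mathbf1$ and eigenvalue $q/(q-1)$ on $\mathbf1^\perp$. Its inverse has positive entries, so it equals $\hat W$ by \eqref{eq kkt}. For $\beta=\pm a\mathbf1$ on the block, with $a^2=\lam_0R^2/2$,
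\[\beta^\T\hat L\beta\leqslant2a^2\mathbf1^\T\hat\Theta\mathbf1=2a^2/\lam_0=R^2 .\]
Both choices give $X\beta=0$, hence the same law of $y$. For one of them, any estimator has error at least $a\sqrt q=R\sqrt{q\lam_0/2}$ with probability at least $1/2$.
\end{proof}

\end{document}
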